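\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[authoryear]{natbib}
\usepackage{geometry}
\renewcommand{\baselinestretch}{1.15}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\FDP}{\mathrm{FDP}}
\newcommand{\bS}{\boldsymbol{\Sigma}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\done}{\hfill$\Box$\medskip}

\begin{document}

\title{Three Observations Suffice to Certify the Benjamini--Hochberg Method for Two-Sided $t$-Tests with Unknown Covariance Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

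\begin{abstract}
Sarkar (2023) asked for a stepup method of Benjamini--Hochberg (BH) type that controls the false discovery rate (FDR) of the marginal two-sided $t$-tests of $d$ normal means when the covariance matrix is completely unknown. We treat the case in which the sample size $n$ stays fixed as $d$ grows, so that no variance or correlation can be estimated consistently. For each $n\ge3$ we give a stepup method whose FDR is at most $\alpha$ for every mean vector and every covariance matrix. When the dependence is weak, for instance when the correlation matrix has bounded condition number, this method coincides with the BH method at a slightly randomized level $\alpha-o(1)$ with probability tending to one, uniformly over all mean vectors. A second method has the same FDR guarantee for each $n\ge2$, and coincides with the BH method when the number of rejections is large relative to the top eigenvalue of the correlation matrix. Both rest on a new anti-concentration inequality, by which two centered normal vectors with unknown variances determine the Frobenius norm of their correlation matrix up to a constant factor, in any dimension.
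\end{abstract}

\section{Introduction}

A common way to analyze $n$ observations on $d$ variables is to compute a two-sided $t$-test for each variable and pass the $p$-values to the method of \citet{BH95}, the BH method. Often $d$ is very large and $n$ is a single-digit number. The BH method controls the false discovery rate (FDR) under independence and under positive regression dependence [\citet{BY01}, \citet{S02}], but two-sided tests of correlated normal means need not satisfy either condition. The long-standing belief that it controls the FDR for such tests anyway was recently disproved by \citet{D26} and \citet{L26}. \citet{W26} shows that its worst-case FDR does tend to zero with the nominal level, also for separately studentized statistics.

When the correlations are known, the BH method can be repaired. This is done by conditional calibration in \citet{FL22}, and by weighting or shifting the test statistics in \citet{S23}, \citet{SZ25} and \citet{GS25}. \citet{S23} closes by asking for a BH-type stepup method based on the marginal $t^2$-statistics when both correlations and variances are unknown. The closest result we know of is that of \citet{GS26}, who shift $z$-test $p$-values using confidence bounds for the multiple correlations. It needs a covariance estimate with at least $d$ degrees of freedom.

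The method of \citet{BY01}, the BY method, is always valid, so the substance of the question is how much of the BH method must be given up. For small $n$ the BY method can give up everything: in Section 4.3 it finds a vanishing fraction of the signals while the BH method finds almost all of them. Asymptotic justifications of the BH method [\citet{STS04}, \citet{CH09}, \citet{LS14}] assume weak dependence and say nothing if that assumption is wrong. Permutation bounds on the false discovery proportion [\citet{M06}, \citet{BNR20}] allow unknown dependence, but we know of no result showing that they recover the BH method for general means at fixed $n$.

This paper shows that, as $d\to\infty$ with $n$ fixed, validity under \emph{every} covariance matrix costs nothing when the dependence is in fact weak. For $n\ge3$ we construct a test from two residual vectors, and use the BH method if the test is passed and the BY method otherwise. After a vanishing adjustment of the level, the FDR is at most $\alpha$ for all means and all covariance matrices, singular ones included. Under weak dependence the test is passed with probability tending to one, whatever the number and size of the signals (Theorem 3). For $n\ge2$, the least sample size at which a $t$-test exists, a simpler method recovers the BH method whenever the rejections are numerous enough (Theorem 2). These results concern what is attainable. Our constants are far too conservative for practical use.

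The main difficulty is that the test must be reliable under arbitrary dependence, where no law of large numbers is available. We overcome it by proving that a certain sum of angles is unlikely to be much \emph{smaller} than the Frobenius norm of the correlation matrix (Theorem 1). That this norm governs the variability of the number of false rejections is well known; see \citet{E10} and \citet{AS15}. Paying for a confidence bound on a nuisance parameter out of the error budget is the device of \citet{BB94}.

Section 2 collects notation and standard tools. Section 3 contains the three theorems and their proofs. Section 4 treats some special cases, and Section 5 lists what remains open.

\section{Preliminaries}

We observe independent random vectors
\begin{equation}\label{model}
\boldsymbol X\sim N_d(\bmu,\bS),\qquad \boldsymbol Y_1,\ldots,\boldsymbol Y_\nu\sim N_d(\boldsymbol 0,\bS),
\end{equation}
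where $\bmu$ and $\bS$ are unknown, and $\bS$ is positive semidefinite with positive diagonal. An orthogonal transformation brings a normal sample of size $n$ to this form, with $\nu=n-1$. If only the Wishart matrix $\sum_l\boldsymbol Y_l\boldsymbol Y_l'$ is given, such vectors can be generated by applying a uniformly random orthogonal matrix to a $\nu\times d$ square root of it.

Let $\by_i=(Y_{1i},\ldots,Y_{\nu i})'$. We test $H_i:\mu_i=0$ against $\mu_i\ne0$ using $T_i^2=\nu X_i^2/|\by_i|^2$, whose $p$-value is $P_i$. Every statistic below is unchanged when the variables are rescaled, so we take $\bS=((\rho_{ij}))$ to be a correlation matrix. Write $I_0=\{i:\mu_i=0\}$, $V(t)=\#\{i\in I_0:P_i\le t\}$, and
\[
\Lambda=\frac1d\sum_{i,j=1}^d\rho_{ij}^2,\qquad \Lambda_0=\frac1d\sum_{i,j\in I_0}\rho_{ij}^2,\qquad \tau_{ij}=(1-\rho_{ij}^2)^{1/2}.
\]
The largest eigenvalue $\lambda_{\max}$ of $\bS$ satisfies $1\le\Lambda\le\lambda_{\max}\le(\Lambda d)^{1/2}$. We fix unit vectors $a_1,\ldots,a_d\in\mathbb R^d$ with $a_i'a_j=\rho_{ij}$. The letters $c$ and $C$ denote positive absolute constants, and $C_\nu$ a constant depending only on $\nu$. Their values may change from line to line.

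The stepup test with critical constants $\alpha_1\le\cdots\le\alpha_d$ rejects the hypotheses with the $R=\max\{r:P_{(r)}\le\alpha_r\}$ smallest $p$-values, where $\max\emptyset=0$. Its false discovery proportion is $\FDP=V(\alpha_R)/R$, taken as zero if $R=0$, and $\FDR=\E(\FDP)$. The BH method at level $q$ has $\alpha_r=rq/d$. The BY method at level $q$ is the BH method at level $q/\ell_d$, where $\ell_d=\sum_{r=1}^d1/r$. The following facts are standard [\citet{BY01}, \citet{S02}].

\begin{lemma}\label{basic}
(a) For the BH method at level $q$, let $R_i(q)$ be the number of rejections after $P_i$ is replaced by zero. Then $R\le R_i(q)$. The hypothesis $H_i$ is rejected if and only if $P_i\le qR_i(q)/d$, and in that case $R=R_i(q)$.

(b) If $P$ is uniform on $(0,1)$ and $q\le1$, then $\E\max_{1\le r\le d}r^{-1}\ind\{P\le rq/(d\ell_d)\}=q/d$.
\end{lemma}

We say that a square-integrable function of a standard normal vector has \emph{rank at least $k$} if it is orthogonal to all polynomials of degree less than $k$.

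\begin{lemma}\label{hermite}
Let $G_1,\ldots,G_d$ be jointly normal and standard in $\mathbb R^p$, with cross-covariances $\gamma_{ij}I_p$, and let $f_1,\ldots,f_d$ be square integrable.

(a) If $f_i$ has rank at least $k$, then $\|\E\{f_i(G_i)\mid G_j\}\|_2\le|\gamma_{ij}|^k\|f_i\|_2$. In particular, $|\E f_i(G_i)f_j(G_j)|\le|\gamma_{ij}|^k\|f_i\|_2\|f_j\|_2$.

(b) If $\Gamma=((\gamma_{ij}))\preceq\mathrm{diag}(l_1,\ldots,l_d)$, then $\Var\sum_jf_j(G_j)\le\sum_jl_j\Var f_j(G_j)$.
\end{lemma}

{\it Proof}. By Mehler's formula [see \citet{J97}], conditioning on $G_j$ multiplies the Hermite component of $f_i$ of degree $k$ by $\gamma_{ij}^k$. This gives (a). It also reduces (b) to showing that the entrywise powers satisfy $\Gamma^{\circ k}\preceq\mathrm{diag}(l_j)$ for $k\ge1$. The difference of the two sides is $\{\mathrm{diag}(l_j)-\Gamma\}\circ\Gamma^{\circ(k-1)}$, which is positive semidefinite by Schur's product theorem. \done

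\begin{lemma}\label{envelope}
For $x>0$ we have $\E V(x/d)\le x$ and $\Var V(x/d)\le\Lambda_0x$. For $x_0>0$ and $0<\epsilon\le1$,
\[
\Pr\{V(x/d)\le(1+\epsilon)(x\vee x_0)\ \mbox{for all}\ x>0\}\ge1-\frac{27\Lambda_0}{\epsilon^3x_0}.
\]
\end{lemma}

{\it Proof}. For $i\in I_0$ and $t\le1$, the variable $\ind(P_i\le t)-t$ is a centered even function of $(X_i,\by_i)$. It therefore has rank at least two, and Lemma \ref{hermite}(a) gives the variance bound. Put $x_k=x_0(1+\epsilon/3)^k$. By Chebyshev's inequality, the probability that $V(x_k/d)>(1+\epsilon/3)x_k$ for some $k\ge1$ is at most $\sum_{k\ge1}9\Lambda_0/(\epsilon^2x_k)=27\Lambda_0/(\epsilon^3x_0)$. Outside this event the claim follows from the monotonicity of $V$ and $(1+\epsilon/3)^2\le1+\epsilon$. \done

\section{Main Results}

Apart from the $p$-values, our methods use the data only through the angles
\begin{equation}\label{angles}
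\theta_j=\begin{cases}\arctan(Y_{2j}/Y_{1j}),&\nu\ge2,\\ \arctan(X_j/Y_{1j}),&\nu=1,\end{cases}
\qquad j=1,\ldots,d.
\end{equation}
Theorem 1 shows that their sum gives an upper confidence bound for $\Lambda_0$. Theorems 2 and 3 turn this bound into stepup methods.

\subsection{A confidence bound from two vectors}

\begin{theorem}\label{anti}
There is an absolute constant $c_*>0$ with the following property. Let $\bS$ be any correlation matrix of any dimension, and let $\boldsymbol Z\sim N_d(\boldsymbol\eta,\bS)$ and $\boldsymbol Y\sim N_d(\boldsymbol0,\bS)$ be independent. Put
\[
D=\sum_{j=1}^d\arctan(Z_j/Y_j),\qquad w_j=\frac1{1+\eta_j^2},\qquad \sigma^2=\sum_{i,j}w_iw_j\rho_{ij}^2.
\]
Then $\Pr(|D|\le c_*\beta^{19}\sigma)\le\beta$ for every $\beta\in(0,1)$.
\end{theorem}

\begin{remark}\rm
If $\boldsymbol\eta=\boldsymbol0$, then $\sigma$ is the Frobenius norm of $\bS$. Each summand is then centered and even, so Lemma \ref{hermite}(a) gives $\E D^2\le\pi^2\sigma^2/12$. Thus $|D|$ has exactly the order $\sigma$ in probability, uniformly in $d$ and $\bS$. With known variances one could use $\sum_jZ_jY_j$, as in estimators of $\tr\bS^2$ [\citet{CQ10}], and apply the inequality of \citet{CW01} for polynomials. Unknown variances call for a scale-free statistic, and the choice matters: $d^{-1}\sum_jZ_j/Y_j$ is standard Cauchy for every $\bS$ [\citet{PM16}], and so carries no information.
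\end{remark}

The proof uses Gaussian integration by parts, a familiar route to density bounds [e.g., \citet{NV09}]. The task is to find a direction in which the derivative of $D$ is large and, up to a small error, a sum of nonnegative terms. We need three one-dimensional estimates.

\begin{lemma}\label{moments}
Let $Z\sim N(\eta,1)$ and $Y\sim N(0,1)$ be independent, $w=1/(1+\eta^2)$, $0<\delta\le1/2$, and $h=Y\ind(|Y|>\delta)/(Z^2+Y^2)$. Then
\[
\E\{(1+|Y|)|h|\}\le Cw,\qquad \E\{(1+Y^2)h^2\}\le Cw^2\log(1/\delta),
\]
and $\Var\{\arctan(Z/y)\}\le Cw^2$ for $0<|y|\le1$.
\end{lemma}

{\it Proof}. If $|Z|\ge(1+|\eta|)/4$, then $|h|\le16w|Y|$. On the complementary interval the density of $Z$ is at most $Cw^2$, and we use
\[
\int\frac{|y|}{z^2+y^2}\,dz=\pi,\qquad\int\frac{y^2}{(z^2+y^2)^2}\,dz=\frac{\pi}{2|y|}.
\]
This proves the first two bounds. The third is trivial for $|\eta|\le1$. For $|\eta|>1$, the difference $|\arctan(Z/y)-\arctan(\eta/y)|$ is at most $4|Z-\eta|/\eta^2$ when $|Z-\eta|\le|\eta|/2$. It is at most $\pi$ on the remaining event, whose probability is at most $2e^{-\eta^2/8}$. \done

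{\it Proof of Theorem \ref{anti}}. Let $u=c_0\beta$, where the absolute constant $c_0\le1/20$ will be chosen small, and set
\begin{equation}\label{params}
s=u^6,\qquad\lambda=u^{26}\sigma,\qquad\delta=u^{39},\qquad\epsilon=2u^{19}\sigma.
\end{equation}
Write $Z_j=\eta_j+a_j'W$ and $Y_j=a_j'\widetilde W$, with $W$ and $\widetilde W$ independent and standard normal.

\smallskip
{\it Step 1: removing small denominators.} Let $\widetilde D$ be obtained from $D$ by replacing each summand with $|Y_j|\le\delta$ by its conditional expectation given $Y_j$. Then $D-\widetilde D=\sum_jf_j(Z_j-\eta_j,Y_j)$, where $f_j$ is centered in its first argument and odd in its second. Hence $f_j$ has rank at least two, and $\|f_j\|_2^2\le C\delta w_j^2$ by Lemma \ref{moments}. Lemma \ref{hermite}(a) gives $\E(D-\widetilde D)^2\le C\delta\sigma^2$. For small $c_0$, therefore,
\[
\Pr(|D-\widetilde D|>\epsilon/2)\le Cu\le\beta/2.
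\]
The theorem, with $c_*=c_0^{19}$, will follow if $\mathcal E=\{|\widetilde D|\le\epsilon\}$ has probability at most $\beta/2$. Suppose that $\Pr(\mathcal E)>\beta/2$.

\smallskip
{\it Step 2: splitting $\boldsymbol Y$.} Define
\[
A=\sum_jw_ja_ja_j',\quad B=A(A+\lambda I)^{-1},\quad b_j=a_j'Ba_j,\quad \Theta=\tr(AB)=\sum_jw_jb_j.
\]
Here $0<b_j<1$. Since $\tr A^2=\sigma^2$, the eigenvalues of $A$ are at most $\sigma$, as is $\lambda$. Diagonalizing $A$ gives
\begin{equation}\label{traces}
\Theta\ge\sigma/2,\qquad\tr B^2\le\Theta/\lambda.
\end{equation}
Realize $\widetilde W$ as $M+\Xi$, where $M\sim N(0,B)$, $\Xi\sim N(0,I-B)$ and $W$ are independent. Then $Y_j=m_j+\xi_j$, where $m_j=a_j'M$ has variance $b_j$ and $\xi_j=a_j'\Xi$ has variance $s_j^2=1-b_j$. The covariance matrix of $(w_j^{1/2}\xi_j)_j$ has the same nonzero eigenvalues as $(I-B)^{1/2}A(I-B)^{1/2}=\lambda B$. Consequently
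\begin{equation}\label{xicorr}
\mathrm{Corr}(\xi_1,\ldots,\xi_d)\preceq\mathrm{diag}\{\lambda/(w_js_j^2)\}.
\end{equation}

{\it Step 3: integration by parts.} For fixed $\widetilde W$, the gradient of $\widetilde D$ in $W$ is $\sum_jh_ja_j$, where $h_j=Y_j\ind(|Y_j|>\delta)/(Z_j^2+Y_j^2)$ is bounded. Let $\chi(x)=(-\epsilon)\vee(x\wedge\epsilon)$. Integrate the Lipschitz function $\chi(\widetilde D)$ by parts in $W$, in the direction $B\widetilde W=\E(M\mid W,\widetilde W)$. Together with (\ref{traces}) this gives
\begin{equation}\label{upper}
\E\Big(\ind_{\mathcal E}\sum_jm_jh_j\Big)=\E\{\chi(\widetilde D)\,W'B\widetilde W\}\le\epsilon(\tr B^2)^{1/2}\le\epsilon(\Theta/\lambda)^{1/2}.
\end{equation}

{\it Step 4: nonnegative approximations to $m_jh_j$.} Put
\[
g_j=Y_jh_j\quad\mbox{if }s_j\le s,\qquad g_j=\E(m_jh_j\mid M,W)\quad\mbox{if }s_j>s.
\]
Let $\kappa=\beta/20$, so that $\delta<\kappa$. Let $\mathcal F_j$ be the event that $|m_j|/b_j^{1/2}$ and $|Y_j|$ lie in $[\kappa,1/\kappa]$ and $|Z_j-\eta_j|\le1/\kappa$. Then $\Pr(\mathcal F_j^c)\le5\kappa=\beta/4$, and $Z_j^2\le2/(\kappa^2w_j)$ on $\mathcal F_j$. We claim that
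\begin{equation}\label{positive}
g_j\ge0\ \mbox{ always},\qquad g_j\ge c\kappa^5w_jb_j\ \mbox{ on }\mathcal F_j.
\end{equation}
For $s_j\le s$ this is immediate, since on $\mathcal F_j$ we have $g_j=Y_j^2/(Z_j^2+Y_j^2)\ge\kappa^4w_j/3$. For $s_j>s$, write $m=|m_j|$ and let $\phi$ be the standard normal density. As $h_j$ is odd in $Y_j$,
\[
g_j=m\int_\delta^\infty\frac{y}{Z_j^2+y^2}\,\big(1-e^{-2ym/s_j^2}\big)\,\frac1{s_j}\phi\Big(\frac{y-m}{s_j}\Big)dy\ \ge\ 0.
\]
On $\mathcal F_j$, restrict the integral to $m+s_j\le y\le m+2s_j$. There $\kappa\le y\le3/\kappa$, because $b_j^{1/2}+s_j\ge1$. The first factor of the integrand is thus at least $\kappa^3w_j/11$. The second is at least $1-e^{-2m}\ge\kappa b_j^{1/2}$. Also $m\ge\kappa b_j^{1/2}$, and (\ref{positive}) follows. Since $\Pr(\mathcal E\cap\mathcal F_j)\ge\beta/4$ for each $j$, we obtain
\begin{equation}\label{lower}
\E\Big(\ind_{\mathcal E}\sum_jg_j\Big)\ge c\beta^6\Theta.
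\end{equation}

{\it Step 5: the error of approximation.} If $s_j\le s$, then $m_jh_j-g_j=-\xi_jh_j$ and $b_j\ge3/4$. Normal regression gives $\E(|\xi_j|\mid Y_j,Z_j)\le s_j(1+|Y_j|)$. By Lemma \ref{moments},
\begin{equation}\label{err1}
\E\Big|\sum_{j:\,s_j\le s}(m_jh_j-g_j)\Big|\le Cs\Theta.
\end{equation}
For the other indices we condition on $(M,W)$, so that the $j$th term is a centered function of $\xi_j$ alone. Apply Lemma \ref{hermite}(b) with (\ref{xicorr}), then $\E(m_j^2\mid Y_j,Z_j)\le b_j(1+Y_j^2)$ and Lemma \ref{moments}:
\begin{equation}\label{err2}
\E\Big\{\sum_{j:\,s_j>s}(m_jh_j-g_j)\Big\}^2\le\frac\lambda{s^2}\sum_j\frac{\E(m_j^2h_j^2)}{w_j}\le\frac{C\lambda\Theta\log(1/\delta)}{s^2}.
\end{equation}
Combine (\ref{upper}) with (\ref{lower})--(\ref{err2}), divide by $\Theta\ge\sigma/2$, and insert (\ref{params}). The result is
\[
c\beta^6\le C\Big[s+\frac1s\Big\{\frac{\lambda\log(1/\delta)}\sigma\Big\}^{1/2}+\frac{\epsilon}{(\lambda\sigma)^{1/2}}\Big]\le Cu^6=Cc_0^6\beta^6,
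\]
where $c$ and $C$ do not depend on $c_0$. This is false for small $c_0$, and the theorem is proved. \done

From now on $D=\sum_j\theta_j$, with the angles (\ref{angles}). Theorem \ref{anti} applies with $\sigma^2=d\Lambda$ if $\nu\ge2$, and with $\sigma^2\ge d\Lambda_0$ if $\nu=1$. Each $\theta_j$ is bounded and has mean zero, so Lemma \ref{hermite} also gives
\begin{equation}\label{D2}
\E D^2\le Cd\lambda_{\max}\quad(\nu\ge1),\qquad\E D^2\le Cd\Lambda\quad(\nu\ge2).
\end{equation}

\subsection{One or more degrees of freedom}

Our first method uses the BH critical constants from a rank $K$ onwards, where $K$ is read off from $D$.

\begin{definition}[BH method with a floor]
Given $\alpha\in(0,1)$ and $0<\beta\le\alpha/5$, put $\gamma=\alpha-4\beta$ and $K=27D^2/(c_*^2\beta^{43}d)$. Apply to $P_1,\ldots,P_d$ the stepup test with
\[
\alpha_r=\frac{r\gamma}d\quad\mbox{for }r\ge K,\qquad\alpha_r=\frac{r\beta}{d\ell_d}\quad\mbox{for }r<K.
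\]
\end{definition}

\begin{theorem}\label{floor}
Let $\nu\ge1$, and let $d$, $\bmu$ and $\bS$ be arbitrary.

(i) With probability at least $1-2\beta$, $V(t)\le(1+\beta)(dt\vee\beta K)$ for all $t>0$. The BH method with a floor has $\FDR\le\alpha$.

(ii) Let $R^{\rm BH}$ be the number of rejections of the BH method at level $\gamma$. For any $r>0$, the two methods have different rejection sets with probability at most
\[
\Pr(R^{\rm BH}<r)+C\beta^{-43}\lambda_{\max}/r.
\]
If $\nu\ge2$, then $\lambda_{\max}$ can be replaced by $\Lambda$.
\end{theorem}

Suppose that, at some fixed level below $\alpha$, the number of BH rejections divided by $\lambda_{\max}$ tends to infinity in probability. If $\beta\to0$ slowly enough, the method then coincides with the BH method at level $\alpha-o(1)$ with probability tending to one. When a positive fraction of the hypotheses is rejected, the only requirement is $\lambda_{\max}=o(d)$. This is equivalent to the mean squared correlation tending to zero.

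\medskip
{\it Proof of Theorem \ref{floor}}. For (i) we may assume $I_0\neq\emptyset$. Put $x_0=27\Lambda_0/\beta^4$. By Theorem \ref{anti}, $x_0\le\beta K$ with probability at least $1-\beta$. Lemma \ref{envelope} with $\epsilon=\beta$ now gives the bound on $V(t)$. If that bound holds and $R\ge K$, then $V(\alpha_R)\le(1+\beta)\gamma R$, since $\beta\le\gamma$. By Lemma \ref{basic}(b), $\E\{\FDP\,\ind(R<K)\}\le\beta$. Hence $\FDR\le(1+\beta)\gamma+3\beta\le\alpha$.

For (ii), note that $\alpha_r\le r\gamma/d$ for all $r$, with equality for $r\ge K$. The two methods therefore agree when $R^{\rm BH}\ge K$. Markov's inequality and (\ref{D2}) bound $\Pr(K>r)$. \done

\subsection{Two or more degrees of freedom}

When the BH method makes few rejections its FDP does not concentrate, and the preceding argument says nothing. We show that the only further thing to be ruled out is an abundance of variables with near-perfect correlation to some other variable. With $\nu\ge2$ this can be detected from coincidences among the angles.

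Fix $\nu\ge2$, and put $L=\lfloor d^{1/(50\nu)}\rfloor$ and $Q=L^{22}$. Define
\[
\psi(x)=\frac1Q\sum_{L<|k|<Q}\Big(1-\frac{|k|}Q\Big)e^{2\mathrm ikx},\qquad J=\sum_{i\ne j}\psi(\theta_i-\theta_j).
\]
The statistic $J$ is of the kind used in Sobolev tests of uniformity [\citet{G75}], with the low frequencies deleted. Consider the event
\[
\mathcal A=\{D^2\le dL,\ \ J\le dL^{-8}\},
\]
which depends only on $\boldsymbol Y_1$ and $\boldsymbol Y_2$.

\begin{definition}[Pretested BH method]
Given $q_0\in(0,1)$, draw $U$ uniformly from $(0,1)$, independently of the data, and put $q=q_0e^{-U/L}$. Use the BH method at level $q$ if $\mathcal A$ occurs, and the BY method at level $q$ otherwise.
\end{definition}

\begin{theorem}\label{main}
For each $\nu\ge2$ there is a constant $C_\nu$ such that, for all $d\ge2$:

(i) for every $\bmu$ and every $\bS$, the pretested BH method has $\FDR\le q_0+C_\nu/\log d$;

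(ii) if $\tau_{ij}\ge L^{-12}$ for all $i\ne j$, then $\Pr(\mathcal A)\ge1-C_\nu\Lambda/L$ for every $\bmu$.
\end{theorem}

Take $q_0=\alpha-C_\nu/\log d$, and use the BY method at level $\alpha$ for the finitely many $d$ at which this is not positive. The FDR is then at most $\alpha$ for all $d$, $\bmu$ and $\bS$. If $\Lambda$ and $\max_{i\ne j}\tau_{ij}^{-1}$ are $d^{o(1)}$, the method is the BH method at level $\alpha-o(1)$ with probability tending to one, uniformly in $\bmu$.

The proof needs three lemmas, in which we assume $L\ge2$. Say that $i$ \emph{has a twin} if $\tau_{ij}<L^{-23}$ for some $j\ne i$, and let $N$ be the number of indices that have a twin. The first lemma records the polynomial tail behavior of the $t$-test.

\begin{lemma}\label{tail}
Let $G(t;z)=\Pr(P_i\le t\mid X_i=z)$ and $0<t\le t_1\le1/2$.

(a) $G(t;z)/t\le G(t_1;z)/t_1+C_\nu|z|^\nu(1+z^2)\,t_1^{2/\nu}$.

(b) For $i\in I_0$, $\E\{|\by_i|^\nu\ind(P_i\le t_1)\}\le C_\nu t_1^2$.

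(c) As a function of $\log|T_i|$, $\log P_i$ is Lipschitz with constant $\nu$.
\end{lemma}

{\it Proof}. The event $P_i\le t$ has the form $|\by_i|\le v|X_i|$, where $v=v(t)$ is bounded for $t\le1/2$. There is a constant $k_\nu>0$ such that $k_\nu x^\nu e^{-x^2/2}\le\Pr(|\by_i|\le x)\le k_\nu x^\nu$ for all $x>0$. Averaging over a standard normal numerator $Z$ gives $t\asymp v^\nu$ and $t=k_\nu v^\nu\E|Z|^\nu+O(v^{\nu+2})$. Hence
\[
G(t;z)/t=|z|^\nu/\E|Z|^\nu+O\{|z|^\nu(1+z^2)t^{2/\nu}\},
\]
with constants depending only on $\nu$, and (a) follows. The expectation in (b) is at most $k_\nu v(t_1)^{2\nu}\E|Z|^{2\nu}$. For (c), let $f$ be the $t_\nu$ density. Since $x^{\nu+1}f(x)$ increases on $(0,\infty)$, we have $\int_x^\infty f\ge xf(x)/\nu$. \done

The second lemma bounds the FDR of the BH method itself, for all means at once. Its proof uses a coupling of the Stein--Chen kind [\citet{BHJ92}]. Averaging over a short window of levels to stabilize the number of rejections is also used by \citet{W26}.

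\begin{lemma}\label{bhbound}
If $\Lambda\le L^2$ and $N\le8dL^{-8}$, then for every $\bmu$ and $q_0\in(0,1)$ the BH method at level $q=q_0e^{-U/L}$ has $\FDR\le q_0+C_\nu/L$.
\end{lemma}

{\it Proof}. Put $k=L^7$, $t_1=k/d$ and $\zeta=L^{-16}$. Apply Lemma \ref{envelope} with $\epsilon=1/L$ and $x_0=k/L$. Outside an event of probability $27/L$, $R>k$ implies $\FDP\le q_0+2/L$. Thus
\begin{equation}\label{large}
\E\{\FDP\,\ind(R>k)\}\le q_0\Pr(R>k)+29/L.
\end{equation}

To treat $R\le k$, fix $i\in I_0$. The vectors $\be_j=\by_j-\rho_{ij}\by_i\sim N_\nu(0,\tau_{ij}^2I)$, $j\ne i$, are jointly independent of $(\boldsymbol X,\by_i)$. Let $P_j^0$ be the $p$-value computed from $X_j$ and $\be_j$, taken as zero if $\be_j=0$. Define $R_i^0(q)$ like $R_i(q)$, but from the $P_j^0$. Then $\by_i$ is independent of $(\boldsymbol X,q,R_i^0(q))$. Consider
\[
\mathcal B_i=\big\{P_i\le t_1,\ \ R_i(q)\wedge(k+1)\ne R_i^0(q)\wedge(k+1)\big\}.
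\]
We first show that
\begin{equation}\label{mismatch}
\sum_{i\in I_0}\Pr(\mathcal B_i)\le C_\nu/L.
\end{equation}
Indices with a twin contribute at most $Nt_1\le8/L$. For any other $i$, let $\mathcal S_i$ be the event that $|\rho_{ij}||\by_i|\le\zeta|\be_j|/(2\nu)$ for all $j\ne i$. Since $\Pr(|\be_j|<x)\le C_\nu(x/\tau_{ij})^\nu$, Lemma \ref{tail}(b) gives
\[
\Pr(P_i\le t_1,\ \mathcal S_i^c)\le C_\nu t_1^2\sum_{j\ne i}\Big(\frac{|\rho_{ij}|}{\zeta\tau_{ij}}\Big)^\nu\le C_\nu t_1^2L^{39\nu}\sum_j\rho_{ij}^2.
\]
The sum over these $i$ is at most $C_\nu L^{16+39\nu}/d\le C_\nu/L$.

On $\mathcal S_i$, Lemma \ref{tail}(c) gives $|\log(P_j/P_j^0)|\le\zeta$ for all $j\ne i$, whatever the means are. Hence $R_i^0(qe^{-\zeta})\le R_i(q)\le R_i^0(qe^{\zeta})$. The nondecreasing function $R_i^0(\cdot)\wedge(k+1)$ has at most $k$ jumps, and $\log q$ is uniform on an interval of length $1/L$, independently of the data. So $\Pr(\mathcal B_i\cap\mathcal S_i)\le2k\zeta Lt_1$, and the sum over $i$ is at most $2k^2\zeta L=2/L$. This proves (\ref{mismatch}).

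We now drop the argument $q$. Use, in order, Lemma \ref{basic}(a) with (\ref{mismatch}) and the independence of $\by_i$; Lemma \ref{tail}(a) with $t_1^{2/\nu}\le1/L$; and (\ref{mismatch}) with $R\le R_i$. This gives
\begin{align*}
\E\{\FDP\,\ind(R\le k)\}
&\le\sum_{i\in I_0}\E\Big\{\ind(R_i^0\le k)\,\frac{G(qR_i^0/d;X_i)}{R_i^0}\Big\}+\frac{C_\nu}L\\
&\le\frac{q_0}k\sum_{i\in I_0}\Pr(R_i^0\le k,\ P_i\le t_1)+\frac{C_\nu}L\\
&\le\frac{q_0}k\,\E\{V(t_1)\ind(R\le k)\}+\frac{C_\nu}L.
\end{align*}
By Lemma \ref{envelope}, $V(t_1)/k$ has mean at most one and variance at most $\Lambda/k\le L^{-5}$. The last line is therefore at most $q_0\Pr(R\le k)+C_\nu/L$. Adding (\ref{large}) completes the proof. \done

The third lemma shows that $J$ detects twins once $\Lambda$ is known to be moderate.

\begin{lemma}\label{twins}
Suppose that $\Lambda\le L^2$.

(a) If $N>8dL^{-8}$, then $\Pr(J\le dL^{-8})\le C_\nu/L$.

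(b) If $\tau_{ij}\ge L^{-12}$ for all $i\ne j$, then $\Pr(J>dL^{-8})\le C_\nu/L+C\Lambda/L^2$.
\end{lemma}

{\it Proof}. Let
\[
F(x)=\frac1Q\sum_{|k|<Q}\Big(1-\frac{|k|}Q\Big)e^{2\mathrm ikx}=\Big(\frac{\sin Qx}{Q\sin x}\Big)^2
\]
be the normalized Fej\'er kernel. Its coefficients sum to one. Hence $|\psi|\le1$, $|\psi-F|\le3L^{-21}$, $\int_0^\pi F=\pi/Q$, and $1-F(x)\le2Q^2\sin^2x$. Write $F_{ij}$ and $\psi_{ij}$ for the values at $\theta_i-\theta_j$.

Put $z_j=(Y_{1j},Y_{2j})'$, whose polar angle equals $\theta_j$ modulo $\pi$. Given $z_i$, we have $z_j\sim N_2(\rho_{ij}z_i,\tau_{ij}^2I)$. The angle of an $N_2(m,I)$ vector has density at most $C(1+|m|)$, so $\theta_i-\theta_j$, modulo $\pi$, has density at most $C/\tau_{ij}$. Also $|\sin(\theta_i-\theta_j)|=\tau_{ij}|Z|/|z_j|$ for a standard normal $Z$, and this has mean at most $C\tau_{ij}$ by H\"older's inequality with exponents $3$ and $3/2$. Thus
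\begin{equation}\label{pair}
\E|\psi_{ij}|\le\frac C{Q\tau_{ij}}+3L^{-21},\qquad\Pr(F_{ij}<1/2)\le CQ\tau_{ij}.
\end{equation}

Call an ordered pair $(i,j)$ \emph{linked} if $|\rho_{ij}|\ge1/5$. This includes $i=j$, and there are at most $25\Lambda d$ linked pairs. Let $J_0$ be the part of $J$ that comes from unlinked pairs. We claim that
\begin{equation}\label{J0}
\E J_0^2\le C_\nu d^2L^{-17},\qquad\mbox{so that}\qquad\Pr(|J_0|>dL^{-8}/2)\le C_\nu/L.
\end{equation}
Expand $\E J_0^2$ as a sum of terms $\E(\psi_{ij}\psi_{lm})$. Call one of the four positions \emph{free} if the projection of its vector $a$ on the span of the other three has length at most $1/2$.

Suppose that some position, say that of $i$, is free. In polar coordinates one sees that $e^{2\mathrm ik\theta_i}$, as a function of $z_i$, has rank at least $2|k|$. Conditioning on $(z_j,z_l,z_m)$ acts only through the regression of $z_i$ on these vectors. By Lemma \ref{hermite}(a), the conditional expectation of $e^{2\mathrm ik\theta_i}$ has norm at most $4^{-|k|}$. Expanding $\psi_{ij}$ gives $|\E(\psi_{ij}\psi_{lm})|\le4^{-L}$.

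Next we count the quadruples with no free position. For any subspace of dimension at most three, with orthogonal projection $\Pi$,
\begin{equation}\label{subspace}
\#\{i:|\Pi a_i|\ge1/5\}\le25\sum_i|\Pi a_i|^2\le75\lambda_{\max}\le75(\Lambda d)^{1/2}.
\end{equation}
If no two positions are linked, each squared projection on the other three is at most $(3/25)/(3/5)<1/4$, so all positions are free. Hence some two positions are linked, and these can be chosen and filled in $C\Lambda d$ ways. Let $\Pi$ project on the span of their vectors, and let $a$ and $\tilde a$ be the remaining two vectors. If $|a'\tilde a|$, $|\Pi a|$ and $|\Pi\tilde a|$ were all below $1/5$, the squared projection of $a$ on the other three would be at most
\[
\frac1{25}+\frac{(1/5+1/25)^2}{24/25}=\frac1{10},
\]
and its position would be free. Two possibilities remain. Either $a$ and $\tilde a$ are linked, which leaves $C\Lambda d$ choices. Or one of them has projection at least $1/5$ under $\Pi$, while the other is not free; two applications of (\ref{subspace}) again leave $C\Lambda d$ choices. So at most $C\Lambda^2d^2$ quadruples have no free position. Each contributes at most $\E|\psi_{ij}|\le CL^{-21}$ by (\ref{pair}), since $(i,j)$ is unlinked. Altogether
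\[
\E J_0^2\le Cd^2L^{-17}+d^44^{-L},
\]
and (\ref{J0}) follows because $d\le(L+1)^{50\nu}$.

For (a), select one twin $j(i)$ for each of the $N$ indices $i$ that have one. These pairs are linked, and $\Pr(F_{i,j(i)}<1/2)\le C/L$ by (\ref{pair}). By Markov's inequality, with probability at least $1-C/L$ at least half of them have $F_{i,j(i)}\ge1/2$. Since $F\ge0$, on that event
\[
J-J_0\ge N/4-75\Lambda dL^{-21}>\tfrac32dL^{-8}.
\]
With (\ref{J0}) this proves (a). Under the assumption of (b), (\ref{pair}) gives $\E|J-J_0|\le C\Lambda dL^{-10}$. Markov's inequality and (\ref{J0}) finish the proof. \done

{\it Proof of Theorem \ref{main}}. By enlarging $C_\nu$ we may assume $L\ge2$. The BY method at level $q$ has FDR at most $q_0$ by Lemma \ref{basic}(b). Hence the pretested method always has $\FDR\le q_0+\Pr(\mathcal A)$. If $\Lambda>L^2$, then Theorem \ref{anti}, with $\sigma^2=d\Lambda$, gives
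\[
\Pr(\mathcal A)\le\Pr(|D|\le L^{-1/2}\sigma)\le CL^{-1/38}.
\]
If $\Lambda\le L^2$ and $N>8dL^{-8}$, Lemma \ref{twins}(a) gives $\Pr(\mathcal A)\le C_\nu/L$. In the remaining case, bound the FDP by the sum of the FDPs of the BH methods at levels $q$ and $q/\ell_d$. Applying Lemma \ref{bhbound} to both gives $\FDR\le q_0+q_0/\ell_d+C_\nu/L$. In each of the three cases the excess over $q_0$ is at most $C_\nu/\log d$, which proves (i).

For (ii) we may assume $\Lambda\le L$. By (\ref{D2}), $\Pr(D^2>dL)\le C\Lambda/L$. Lemma \ref{twins}(b) and $\Lambda\ge1$ complete the proof. \done

\section{Further discussion}

We illustrate the results for particular correlation structures and designs, and compare them with the BY method.

\subsection{Well-conditioned and equi-correlated matrices}

If the eigenvalues of the correlation matrix lie in $[1/M,M]$, then $\Lambda\le M$ and $\tau_{ij}^2\ge1/M$ for $i\ne j$. For fixed $M$, Theorem \ref{main}(ii) therefore gives $\Pr(\mathcal A)\to1$. This covers autoregressive correlations $\rho^{|i-j|}$ with fixed $|\rho|<1$, and independent copies of a fixed nonsingular block. The ordering of the variables need not be known.

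With a common correlation $\rho$, we have $\Lambda=1+(d-1)\rho^2$. If a positive fraction of the hypotheses is rejected, Theorem \ref{floor} recovers the BH method as soon as $\rho\to0$, however slowly. For fixed $\rho>0$, Theorem \ref{anti} shows that $\Pr(\mathcal A)\to0$, and the pretested method becomes the BY method.

Some such retreat is unavoidable in general. \citet{D26} gives a normal model in which the BH method for two-sided $z$-tests at level $0.01$ has FDR above $0.01$. By continuity, the strict inequality persists for the $t$-tests with any sufficiently large $\nu$, and for nearby levels. Repeating every variable the same number of times leaves the FDP unchanged, so it also persists along a sequence $d\to\infty$. For such $\nu$, Theorem \ref{main}(i) is false without the pretest.

\subsection{Multivariate linear regression}

Suppose that $d$ responses are regressed on a common $n\times p$ design matrix of rank $p$, with independent $N_d(\boldsymbol0,\bS)$ error rows, and that the same linear contrast is tested for each response. The normalized least squares estimates of the contrast, together with the residuals expressed in an orthonormal basis, have the form (\ref{model}) with $\nu=n-p$. Thus Theorem \ref{floor} applies when $n\ge p+1$, and Theorem \ref{main} when $n\ge p+2$. For a two-group comparison, two observations per group are enough for both.

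\subsection{Comparison with the BY method}

Fix $\nu$ and let $\bS=I$. Let $s=\lfloor d^{1/2}\rfloor$ of the means equal $\mu>0$, where $\mu^\nu=(d/s)(\log d)^{1/2}$, and let the others be zero. By the estimates in the proof of Lemma \ref{tail}, a non-null $p$-value falls below $t\le1/2$ with probability at most $C_\nu\mu^\nu t$, and with probability tending to one if $\mu^\nu t\to\infty$.

Taking $t=\alpha s/(4d)$ shows that the BH method, at any level of at least $\alpha/2$, finds a fraction of the signals that tends to one. The same then holds for the BH method with a floor, with fixed $\beta\le\alpha/8$, and for the pretested method if $\nu\ge2$. The BY method here has FDR at most $\alpha/\ell_d$, so with probability tending to one it makes at most $2s$ rejections. Its threshold is then at most $t=2\alpha s/(d\ell_d)$, for which $\mu^\nu t\to0$. The fraction of signals that it finds tends to zero.

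\section{Concluding remarks}

The question of \citet{S23} has an affirmative answer even when the sample size does not grow. A stepup test based on the marginal $t^2$-statistics can control the FDR under every covariance matrix and still agree with the BH method, asymptotically in $d$, when the dependence is weak. The covariance matrix need not be estimated for this purpose. It is enough to bound one norm of the correlation matrix and the number of nearly duplicated variables, and two residual vectors suffice for both.

Three limitations remain. First, we have not evaluated the constants $c_*$ and $C_\nu$, and the exponents in our proofs make the methods very conservative at realistic $d$. The best power of $\beta$ in Theorem \ref{anti} would be a natural first step towards a usable version. Second, we do not know whether Theorem \ref{main} holds for $\nu=1$, or without the slight randomization of the level. Third, when there are few rejections, we recover the BH method only if $\Lambda$ is below a small power of $d$. We do not know whether $\Lambda=o(d)$, with correlations bounded away from $\pm1$, would be enough.

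\end{document}
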